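\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{tr}}}
\newcommand{\ncal}{n_{\mathrm{cal}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Price of Generalization in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zecchin, Park, Simeone and Hellstr\"om bound the average size of conformal prediction (CP) sets for learning algorithms that generalize, in the sense that their scores have nearly the same distribution on training and test data. This paper determines how much informativeness that hypothesis can cost. Consider a task with $L$ classes and deterministic labels on which some classifier reaches a test error $p$ below the miscoverage level $\alpha\le1/2$, so that CP can return singletons. We show that the best generalizing algorithm may need $(L-1)p/(4\alpha)$ labels on average, which approaches a quarter of the label space. This worst-case value is exact to within one label. The lower bound holds for every model class, score function and calibration set size, and we obtain the whole trade-off between set size and permitted generalization error. If the input distribution is known, there is instead a sharp threshold: singletons remain attainable for $p<\alpha/e$, while a constant fraction of the labels may be needed for $p>\alpha/e$.
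\end{abstract}

\section{Introduction}

\emph{Context and motivation}: Conformal prediction (CP) attains a prescribed coverage with any base predictor \cite{vovk}, so base predictors are compared through the size of the resulting sets. Zecchin, Park, Simeone and Hellstr\"om \cite{zecchin} bound this size in terms of the training scores. They assume that the training and test distributions of the score agree up to $O(\log n/\sqrt n)$, where $n$ is the number of training points. They also suggest turning the bound into a training method.

There are two possible sources of loss in this program. The bound may be loose for the algorithms that it covers, and those algorithms may be worse than the ones that it excludes. A sharper analysis can remove only the first loss. We compute the second, which we call the \emph{price of generalization}. It can be as large as a constant fraction of the label space on tasks where a lookup table yields singletons.

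\noindent\emph{Related work}: The assumption of \cite{zecchin} is extended to covariate shift in \cite{zecchin2}. Other finite-sample analyses of the CP set size include \cite{dhillon,yao}. Lower bounds on the size follow from the conditional entropy of the label \cite{correia}, but this entropy is zero in the setting of our theorems.

The closest work is Feldman's theory of long-tailed data \cite{feldman}. It places a prior on the input frequencies and bounds the excess error of a classifier from below through the training points that it fails to fit. One consequence is that near-optimal accuracy can require a constant generalization gap. We borrow the idea of arguing with posterior frequencies. Related necessity results concern the information stored by a model \cite{brown} and the training error in linear regression \cite{cheng,chengbarber}, while \cite{gastpar} asks which algorithms admit tight generalization bounds. In the other direction, any algorithm can be made to generalize by running it on a vanishing fraction of the data \cite{shalev}.

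These works do not give the worst-case cost of a small gap at essentially the same sample size, and they do not treat prediction sets. A small gap is a weak constraint, since an algorithm may memorize all its data and then cancel the gap with deliberate errors. Our lower bounds account for all such strategies, and our upper bounds use them.

\noindent\emph{Main contributions and organization}: We determine, to within one label, the worst-case set size at every level of generalization error (Theorem~\ref{th:main}). For a known input distribution, we show that the price of generalization is exactly a factor $e$ in the miscoverage level (Theorem~\ref{th:known}). With noisy labels, we show that generalizing algorithms can be almost as uninformative as ignoring the data, even though sets of bounded size are attainable (Proposition~\ref{pr:noisy}). Section~II sets up the problem, Section~III states the theorems, Section~IV gives two examples, and Section~V concludes. The proofs, which are based on finite-sample inequalities, are in the Appendix.

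\section{Problem Definition}

Data points $(X,Y)$ are drawn i.i.d.\ from a distribution $P$ on $\cX\times\cY$, where $\cX=[0,1]$ and $\cY=\{1,\dots,L\}$ with $L\ge2$. Any uncountable standard Borel input space would serve equally well. The training set $\Dtr$ has $n$ points and empirical distribution $\hat P$, and an independent calibration set has $\ncal$ points. We write $Pg=\int g\,\mathrm dP$ and $[v]_+=\max\{v,0\}$. Logarithms are natural.

\subsection{Model Training}

We use the model of \cite{zecchin}. A learning algorithm outputs a distribution $Q(\theta|\Dtr)$ over predictors $f_\theta$. Each predictor induces a non-conformity score $s_\theta(x,y)=R(f_\theta(x),y)\in[0,\Rmax]$. We count the model class and the function $R$ as part of the algorithm. Every bounded measurable score is then allowed, as one sees by taking $f_\theta(x)$ to be the vector of scores of all labels.

For a threshold $r$, define
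\begin{equation}
g_r(x,y)=\Pr[s_\theta(x,y)\le r\,|\,\Dtr],\qquad F(r)=Pg_r,\qquad \hat F(r)=\hat Pg_r .
\end{equation}
The \emph{generalization error} is
\begin{equation}
\Delta=\sup_r|F(r)-\hat F(r)|.
\end{equation}
Using strict inequalities in $g_r$, as in \cite{zecchin}, gives the same supremum. Assumption~2 of \cite{zecchin} requires that, for each $\delta\in(0,1)$,
\begin{equation}\label{eq:gen}
\Pr\big[\Delta\le\beta(\delta,n)/\sqrt n\big]\ge1-\delta,\qquad\text{with }\beta(\delta,n)=O(\log n).
\end{equation}

\subsection{Set Predictors via Conformal Prediction}

Fix $\alpha\in(0,1)$. Every calibration point, and the test point, is scored with its own independent draw of $\theta$. Let $T$ be the $\lceil(\ncal+1)(1-\alpha)\rceil$-th smallest calibration score, with $T=\Rmax$ if this rank exceeds $\ncal$. CP returns the set $\{y:s_\theta(X,y)\le T\}$. Its coverage guarantee \cite{vovk} reads
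\begin{equation}\label{eq:cov}
\E[F(T)\,|\,\Dtr]\ge1-\alpha\qquad\text{for every }P.
\end{equation}
Its \emph{inefficiency}, or average size, is
\begin{equation}
\Lambda=\E[S(T)\,|\,\Dtr],\qquad\text{where }S(r)=\int\sum_{y\in\cY}g_r(x,y)\,P_X(\mathrm dx).
\end{equation}

\subsection{Tasks and the Price of Generalization}

A \emph{task} is a sequence of non-empty sets $\cP_n$ of data distributions, one for each training set size. The algorithm may depend on the task, but not on the unknown $P\in\cP_n$. Letting $\cP_n$ vary with $n$ allows the number of rare inputs to be comparable to the amount of data, as in \cite{feldman}. We consider tasks with two properties.

\begin{assumption}\label{as:det}
Under every $P\in\cP_n$, the label is a deterministic function of the input.
\end{assumption}

Set $h=\lceil n/\log^2n\rceil$ and $m=n-h$, so that $m/n\to1$.

\begin{assumption}\label{as:learn}
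Some classification algorithm, trained on $m$ points, has a test error $\err$ (averaged over $\theta$ and the test point) that satisfies $\sup_{P\in\cP_n}\E[\err-p]_+\to0$.
\end{assumption}

Fix any sequence $\ncal=\ncal(n)\to\infty$. If $p<\alpha$, calibrating this classifier with the 0-1 score gives $\limsup_n\sup_{P\in\cP_n}\E\Lambda\le1$, by Lemma~\ref{le:cp} in the Appendix. An unconstrained algorithm therefore needs only one label.

Call an algorithm \emph{$\varepsilon$-generalizing} if $\limsup_n\sup_{P\in\cP_n}\E\Delta\le\varepsilon$. An algorithm that satisfies \eqref{eq:gen} with a common function $\beta$ on the task is $0$-generalizing, because $\E\Delta\le\beta(\delta,n)/\sqrt n+\delta$ for every $\delta$. The price of generalization is
\begin{equation}\label{eq:price}
\Lambda^*(\alpha,p,\varepsilon)=\sup_{\text{tasks}}\ \inf_{\varepsilon\text{-generalizing algorithms}}\ \limsup_{n\to\infty}\ \sup_{P\in\cP_n}\E\Lambda ,
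\end{equation}
where the tasks satisfy Assumptions~\ref{as:det} and~\ref{as:learn}. We define $\Lambda^*_{\mathrm{known}}(\alpha,p,\varepsilon)$ in the same way, using only tasks in which all members of $\cP_n$ share one input distribution $P_X$.

\section{Inefficiency of Generalizing Algorithms}

\subsection{Main Results}

For $a>\varepsilon\ge0$ and $p\ge0$, let
\begin{equation}\label{eq:V}
V(a,p,\varepsilon)=\max_{u\ge1}\ u\,\big[p-\varepsilon-p(a-\varepsilon)u\big]_+ .
\end{equation}
This function is non-decreasing in $p$. For $p>0$, maximizing the quadratic gives the continuous expression
\begin{equation}
V(a,p,\varepsilon)=
\begin{cases}
\dfrac{(p-\varepsilon)^2}{4p(a-\varepsilon)},&\text{if }p-\varepsilon\ge2p(a-\varepsilon),\\[2mm]
[p(1-a)-\varepsilon(1-p)]_+,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
For $0<p<\alpha<1$ and $0\le\varepsilon\le p$,
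\begin{equation}
(L-1)\,V(\alpha,p,\varepsilon)\ \le\ \Lambda^*(\alpha,p,\varepsilon)\ \le\ 1+(L-1)\,V(\alpha,p,\varepsilon).
\end{equation}
In particular, $V(\alpha,p,0)=p/(4\alpha)$ for $\alpha\le1/2$. When $\varepsilon=0$, the upper bound is achieved by an algorithm that satisfies \eqref{eq:gen}.
\end{theorem}

\begin{theorem}\label{th:known}
Let $0<p<\alpha<1$. If $p<\alpha/e$, then $\Lambda^*_{\mathrm{known}}(\alpha,p,0)\le1$, and this bound is achieved by an algorithm that satisfies \eqref{eq:gen}. If $p>\alpha/e$, then
\begin{equation}\label{eq:known}
\frac{\Lambda^*_{\mathrm{known}}(\alpha,p,0)}{L}\ \ge\ \sup_{0<\lambda<1}\,(1-\lambda)\big(\min\{1,pe^\lambda\}-\alpha\big)\ >\ 0 .
\end{equation}
\end{theorem}

\subsection{Discussion}

Theorem~\ref{th:main} limits every improvement of the bound in \cite{zecchin} that retains \eqref{eq:gen}. For $p<\alpha\le1/2$ and each $n$, Proposition~\ref{pr:lower} with $\gamma=p/(2\alpha)$ provides a random data distribution on which a lookup table has mean error $p$, while every algorithm satisfies
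\begin{equation}\label{eq:finite}
\E\Lambda\ \ge\ \frac{L-1}{4\alpha}\Big(p-2\,\E\Delta-\frac{12}{\sqrt n}\Big)\qquad\text{for all }\ncal .
\end{equation}
Any non-negative upper bound on $\Lambda$ that holds with probability $1-\delta$ has mean at least $\E\Lambda-\delta L$. Neither a better analysis nor a better training method can therefore certify small sets on this distribution as long as \eqref{eq:gen} holds.

For example, take $\alpha=0.1$, $p=0.08$ and $L=1000$. The price is about $200$ labels at $\varepsilon=0$, about $84$ labels at $\varepsilon=0.04$, and at most one label at $\varepsilon=0.08$. The bound of \cite{zecchin} improves as the generalization error decreases with the training scores held fixed. On these tasks the generalization error can be reduced only by degrading the training scores, or by admitting more labels, and the net effect is to enlarge the sets.

The two theorems differ in whether the gap can be cancelled cheaply. An algorithm that knows $P_X$ can recognize the inputs that are over-represented in its sample. Erring on those inputs raises the training error faster than the test error. Proposition~\ref{pr:conv} uses this to make any algorithm generalize while multiplying its miscoverage by at most $e$, up to a vanishing term, at all thresholds simultaneously. In the hard task of Theorem~\ref{th:main}, all observed inputs are over-represented by the same factor in posterior mean, so no such selection helps.

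Both lower bounds use inputs of positive probability, such as recurring queries. This is necessary: if $P_X$ has no atoms, the construction in Proposition~\ref{pr:conv} changes the scores only on a null set, and \eqref{eq:gen} then costs nothing beyond $h$ data points. The algorithms in our upper bounds are meant to establish tightness. We do not claim that they have small mutual information with the data.

\section{Examples}

Both examples draw $P$ from a Dirichlet process $\DP(\kappa H)$, where $H$ is a probability distribution on $\cX\times\cY$ and $\kappa=n\gamma/(1-\gamma)$ for some $\gamma\in(0,1)$. Whenever $P$ is random, the quantities $F$, $\Delta$ and $\Lambda$ are defined conditionally on $P$, and $\E$ also averages over $P$. By \cite{ferguson}, the law of $P$ given $\Dtr$ is $\DP((\kappa+n)\bar P)$, whose mean is
\begin{equation}\label{eq:post}
\bar P=\gamma H+(1-\gamma)\hat P .
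\end{equation}

\subsection{Multi-class Classification with the 0-1 Score}

The classification example of \cite{zecchin} uses the score $\mathds 1\{y\ne f_\theta(x)\}$. Here $F(0)$ and $\hat F(0)$ are the test and training accuracies. Let $H$ be uniform on $\cX\times\cY$, so that $Hg_0=1/L$ for every classifier. Applying \eqref{eq:post} to $g_0$ and rearranging gives, for every algorithm,
\begin{equation}
\E F(0)=\frac1L+\frac{1-\gamma}{\gamma}\,\E\big[\hat F(0)-F(0)\big].
\end{equation}
The test accuracy is thus an increasing affine function of the generalization gap. With $\gamma=0.01$ and $L=1000$, a lookup table has mean accuracy above $99\%$, while an algorithm with a mean gap of at most $0.1\%$ has mean accuracy at most $10\%$.

By \eqref{eq:key} in the Appendix, $\E\Delta\to0$ implies $[F(0)-1/L]_+\to0$ in probability. If $\alpha<1-1/L$, the law of large numbers for the calibration scores then shows that CP returns all of $\cY$ with probability tending to one.

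\subsection{Classification with Noisy Labels}

If each input admits a short list of likely labels, the loss can be almost total for every score function.

\begin{proposition}\label{pr:noisy}
Fix $\gamma\in(0,\alpha)$ and $a\ge1$, and let $n$ be large enough that $N=\lfloor\kappa/a\rfloor\ge1$. Let $H$ be uniform on the product of $N$ fixed inputs with $\cY$. The algorithm that gives score $0$ to the pairs in $\Dtr$ and score $1$ to all other pairs satisfies $\limsup_n\E\Lambda\le(2a+1)/\gamma$. On the other hand, every algorithm satisfies
\begin{equation}\label{eq:noisy}
\frac{\E\Lambda}{L}\ \ge\ 1-\alpha-\frac1{2\sqrt a}-\frac1\gamma\Big(\E\Delta+\frac3{\sqrt n}\Big).
\end{equation}
\end{proposition}

The first bound does not depend on $L$. For large $a$ and vanishing $\Delta$, the second approaches $1-\alpha$. This is the normalized size of the predictor that ignores the data and returns $\cY$ with probability $1-\alpha$, and the empty set otherwise.

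\section{Conclusion}

We have determined the worst-case cost, in CP set size, of requiring training and test scores to agree. With deterministic labels, the cost is a fraction $p/(4\alpha)$ of the label space for $\alpha\le1/2$. If the input distribution is known, it is a factor $e$ in the miscoverage level. Two questions remain open: the exact value of $\Lambda^*_{\mathrm{known}}$ above the threshold, and the price when $P_X$ is known only through a finite unlabeled sample.

\appendix

\subsection{Preliminaries}

Besides \eqref{eq:post}, we use three standard facts.
\begin{enumerate}
\item[(F1)] If $P\sim\DP(cH)$, then $P$ is almost surely discrete, with atoms located at i.i.d.\ draws from $H$. Each $P(A)$ has mean $H(A)$ and variance $H(A)(1-H(A))/(c+1)$. On the real line, if $H$ has c.d.f.\ $G$, the c.d.f.\ of $P$ has the law of $r\mapsto W(cG(r))/W(c)$. Here $W$ is the gamma process with $\E W(t)=\operatorname{Var}W(t)=t$, and the process $(W(cv)/W(c))_{0\le v\le1}$ is independent of $W(c)$ \cite{ferguson}.
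\item[(F2)] The empirical c.d.f.\ of $h$ i.i.d.\ real variables is at uniform distance more than $t$ from the true c.d.f.\ with probability at most $2e^{-2ht^2}$ \cite{massart}. The mean distance is therefore at most $\sqrt{\pi/(2h)}$.
\item[(F3)] Two non-decreasing, or two non-increasing, functions of the counts in distinct cells of a multinomial sample have non-positive covariance \cite{joag}.
\end{enumerate}

The first lemma is a version of the binomial tail argument in \cite{zecchin,dhillon}.

\begin{lemma}\label{le:cp}
Fix $P$ and $\Dtr$. If $F(r)\ge1-\alpha+\tau$ for some $\tau\ge2/\ncal$, then $\Lambda\le S(r)+Le^{-\ncal\tau^2/2}$.
\end{lemma}

\begin{proof}
Since $\alpha\ge\tau\ge2/\ncal$, the rank defining $T$ is at most $\ncal$. If $T>r$, the number of calibration scores that are at most $r$ is less than $(\ncal+1)(1-\alpha)\le\ncal(1-\alpha+\tau/2)$. By Hoeffding's inequality, this has probability at most $e^{-\ncal\tau^2/2}$. Finally, $S$ is non-decreasing and bounded by $L$.
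\end{proof}

\begin{lemma}\label{le:dp}
Let $P\sim\DP(\kappa H)$, and let $\bar P$ be as in \eqref{eq:post}. Let $t_\omega$ be a real measurable function on $\cX\times\cY$, whose index $\omega$ has a distribution determined by $\Dtr$. Put $\phi_r(z)=\Pr[t_\omega(z)\le r\,|\,\Dtr]$. Then
\begin{equation}
\E\sup_r|P\phi_r-\bar P\phi_r|\le3/\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\Dtr$. Moving the average over $\omega$ outside the supremum can only increase the left side, so we may fix $\omega$. The image of $P$ under $t_\omega$ is a Dirichlet process on the real line with total parameter $c=\kappa+n$. By (F1), it suffices to bound the mean of $D=\sup_{0\le v\le1}|W(cv)/W(c)-v|$. The independence in (F1) and Doob's $L^2$ inequality give
\begin{equation}
c\,\E D=\E[W(c)D]\le\E\sup_{0\le v\le1}|W(cv)-cv|+\E|W(c)-c|\le2\sqrt c+\sqrt c .
\end{equation}
The claim follows because $c\ge n$.
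\end{proof}

Let $\xi=\sup_r|Pg_r-\bar Pg_r|$. By \eqref{eq:post}, we have $F(r)\le\gamma Hg_r+(1-\gamma)(F(r)+\Delta)+\xi$. Rearranging and applying Lemma~\ref{le:dp} with $t_\omega=s_\theta$, we obtain
\begin{equation}\label{eq:key}
\gamma F(r)\le\gamma Hg_r+(1-\gamma)\Delta+\xi\quad\text{for all }r,\qquad\text{with }\E\xi\le3/\sqrt n .
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

We prove a finite-sample lower bound and a finite-sample upper bound, and then pass to the limit.

\begin{proposition}\label{pr:lower}
Let $0<p\le\gamma<1$, $\rho=p/\gamma$ and $\kappa=n\gamma/(1-\gamma)$. Under $H$, let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$, equal to $1$ with probability $1-\rho$ and otherwise uniform on $\{2,\dots,L\}$. If $P\sim\DP(\kappa H)$, then for every algorithm and every $\ncal$,
\begin{equation}
\E\Lambda\ge(L-1)\,\frac\gamma p\Big(p-\gamma\alpha-(1-\gamma)\E\Delta-\frac6{\sqrt n}\Big).
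\end{equation}
\end{proposition}

\begin{proof}
Let $\phi_r(x,y)=(L-1)^{-1}\sum_{y'\ne1}g_r(x,y')$. Lemma~\ref{le:dp} applies with $\omega=(\theta,y')$, where $y'$ is uniform on $\{2,\dots,L\}$, and $t_\omega(x,y)=s_\theta(x,y')$. Hence $\xi'=\sup_r|P\phi_r-\bar P\phi_r|$ has mean at most $3/\sqrt n$.

By the definition of $H$, we have $Hg_r\le1-\rho+\rho H\phi_r$. Inserting this in \eqref{eq:key} gives
\begin{equation}
p\,H\phi_r\ge p-\gamma(1-F(r))-(1-\gamma)\Delta-\xi .
\end{equation}
Moreover, $S(r)/(L-1)\ge P\phi_r\ge\gamma H\phi_r-\xi'$. Since $\gamma/p\ge1$, it follows that
\begin{equation}
\frac{S(r)}{L-1}\ge\frac\gamma p\Big(p-\gamma(1-F(r))-(1-\gamma)\Delta-\xi-\xi'\Big).
\end{equation}
This holds for all $r$ simultaneously. Set $r=T$, take expectations, and use \eqref{eq:cov}.
\end{proof}

In both of our constructions, $\cI$ denotes the set of inputs among the first $m$ training points, and $M=P_X(\cX\setminus\cI)$ is their missing mass. We call the last $h$ training points \emph{reserved}. They belong to $\Dtr$ and are counted in $\hat F$. The fraction of reserved points whose input is outside $\cI$ is denoted by $\hat M$.

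\begin{proposition}\label{pr:upper}
Fix $\varepsilon\ge0$ and a classification algorithm trained on the first $m$ points, with test error $\err$. There is an algorithm, not depending on $\alpha$, with the following property. For every $P$ with deterministic labels, there is a function $\eta\ge0$ of $\Dtr$ such that
\begin{equation}\label{eq:upgap}
\Delta\le\varepsilon+\eta,\qquad\Pr\Big[\eta>\sqrt{2\log(4/\delta)/h}\Big]\le\delta\quad\text{for all }\delta\in(0,1).
\end{equation}
Furthermore, whenever $\tau\ge2/\ncal$ and $a:=\alpha-\tau-\eta>\varepsilon$,
\begin{equation}\label{eq:upsize}
\Lambda\le1+(L-1)\big(V(a,\err+\eta,\varepsilon)+\eta\big)+Le^{-\ncal\tau^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $f_\theta$ be the given classifier. Conditionally on the first $m$ points, put $p_0=\Pr[X\notin\cI,\,f_\theta(X)\ne Y]\le\err$. Let $\hat p\le\hat M$ be the frequency of the same event on the reserved points, averaged over $\theta$. Define $\eta=|\hat M-M|+|\hat p-p_0|$. The tail bound in \eqref{eq:upgap} follows from Hoeffding's inequality and a union bound.

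Put $\hat\rho=\hat p/\hat M$ and $\sigma=\min\{1,\varepsilon/\hat M\}$, taking both to be zero if $\hat M=0$. The new parameter is $(\theta,U)$, where $U$ is independent and uniform on $(0,1)$. The new score, with $\Rmax=2$, is
\begin{equation}
s_{\theta,U}(x,y)=
\begin{cases}
U,&x\in\cI\text{ and $y$ is the observed label of }x,\\
2,&x\in\cI\text{ and $y$ is any other label},\\
\sigma+(1-\hat\rho)U,&x\notin\cI\text{ and }y=f_\theta(x),\\
\sigma+1-\hat\rho+\hat\rho U,&x\notin\cI\text{ and }y\ne f_\theta(x).
\end{cases}
\end{equation}

\emph{Generalization error.} Let $G_0$, $G_1$ and $G_2$ be the c.d.f.s of the first, third and fourth scores. The second case almost surely never applies to a true label. The score c.d.f.\ on the first $m$ points is therefore $G_0$. The population c.d.f.\ $F$ and the c.d.f.\ $F_h$ on the reserved points are
\begin{align}
F(r)&=(1-M)G_0(r)+(M-p_0)G_1(r)+p_0G_2(r),\\
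F_h(r)&=(1-\hat M)G_0(r)+(\hat M-\hat p)G_1(r)+\hat pG_2(r)=(1-\hat M)G_0(r)+\hat MG_0(r-\sigma).\label{eq:Fh}
\end{align}
Thus $F-F_h=(M-\hat M)(G_1-G_0)+(p_0-\hat p)(G_2-G_1)$, which gives $|F-F_h|\le\eta$. Also $|G_0-F_h|\le\hat M\sigma\le\varepsilon$. Since $\hat F$ is a convex combination of $G_0$ and $F_h$, we obtain $\Delta\le\varepsilon+\eta$.

\emph{Set size.} By \eqref{eq:Fh}, $F_h$ is continuous, so there is an $r\in(0,1+\sigma)$ with $F_h(r)=1-a$. For this $r$,
\begin{equation}\label{eq:atr}
F(r)\ge1-\alpha+\tau,\qquad S(r)\le1+(L-1)MG_2(r)\le1+(L-1)\big(\hat MG_2(r)+\eta\big).
\end{equation}
We claim that $\hat MG_2(r)\le V(a,\hat p,\varepsilon)$, and we may assume that $\hat MG_2(r)>0$. Then $w=1+\sigma-r$ satisfies $0<w\le\hat\rho\le1$, and
\begin{equation}
G_2(r)=1-w/\hat\rho,\qquad a=(1-\hat M)[w-\sigma]_++\hat Mw .
\end{equation}
If $w\le\sigma$, then $a\le\hat M\sigma\le\varepsilon$, contrary to the hypothesis. Hence $\sigma<w\le1$, which implies $\hat M\sigma=\varepsilon$ and $w=a-\varepsilon+\sigma$. With $u=1/\hat\rho\ge1$ we have $\hat M=\hat pu$, and so
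\begin{equation}
\hat MG_2(r)=u(\hat p-\hat Mw)=u\big(\hat p-\varepsilon-\hat p(a-\varepsilon)u\big)\le V(a,\hat p,\varepsilon).
\end{equation}
Now \eqref{eq:upsize} follows from \eqref{eq:atr}, Lemma~\ref{le:cp}, and $\hat p\le\err+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Upper bound.} Given a task, apply Proposition~\ref{pr:upper} to the classifier in Assumption~\ref{as:learn}, with $\tau=\ncal^{-1/4}$. Both $\eta$ and $[\err-p]_+$ tend to zero in probability, uniformly over $\cP_n$. As $\Delta\le1$, the new algorithm is $\varepsilon$-generalizing. The upper bound follows from \eqref{eq:upsize}, the monotonicity and continuity of $V$, and $\Lambda\le L$. For $\varepsilon=0$, \eqref{eq:upgap} gives \eqref{eq:gen} with $\beta(\delta,n)=\sqrt{2\log(4/\delta)}\,\log n$.

\emph{Lower bound.} We may assume that $V(\alpha,p,\varepsilon)>0$. Take
\begin{equation}
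\gamma=\max\Big\{p,\ \frac{p-\varepsilon}{2(\alpha-\varepsilon)}\Big\}<1,
\end{equation}
so that $u=\gamma/p$ attains the maximum in \eqref{eq:V} at $a=\alpha$. Draw $P$ as in Proposition~\ref{pr:lower}. By (F1), its atoms almost surely have distinct inputs, so its labels are deterministic.

Consider the \emph{lookup table} that predicts the observed label on $\cI$ and label $1$ elsewhere. Its error is $\err=P(\{(x,y):x\notin\cI,\,y\ne1\})$. Given the first $m$ points, this has mean $\kappa\rho/(\kappa+m)$, which tends to $\gamma\rho=p$, and variance at most $1/m$. Therefore $v_n:=\E[\err-p]_+\to0$.

Let $\cP_n$ consist of the realizations $P$ that have deterministic labels and satisfy $\E\big[[\err-p]_+\,\big|\,P\big]\le\sqrt{v_n}$. This task satisfies Assumptions~\ref{as:det} and~\ref{as:learn}, and Markov's inequality gives $\Pr[P\notin\cP_n]\le\sqrt{v_n}$. Since $\Delta\le1$, an algorithm that is $\varepsilon$-generalizing on the task has $\E\Delta\le\varepsilon+o(1)$ under the random $P$. Proposition~\ref{pr:lower} now yields
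\begin{equation}
\sup_{P\in\cP_n}\E[\Lambda\,|\,P]\ge\E\Lambda-L\sqrt{v_n}\ge(L-1)V(\alpha,p,\varepsilon)-o(1),
\end{equation}
as required.
\end{proof}

\subsection{Proof of Theorem \ref{th:known}}

The upper bound offsets the chance that an input is never observed by the chance that it is observed unusually often. The identity that starts the next proof is the size-biasing identity behind the Good--Turing estimator \cite{good}.

\begin{lemma}\label{le:bin}
Let $1/m\le q\le1/8$, $K\sim\mathrm{Bin}(m,q)$, $\lambda=mq$ and $t=\lfloor2\lambda\rfloor$. There is a $w\in(0,1]$ such that
\begin{equation}\label{eq:bin}
w\,\E\big[(K/m-q)\mathds 1\{K\ge t\}\big]=q(1-q)^m,\qquad w\Pr[K\ge t]\le\tfrac{12}7(1-q)^m .
\end{equation}
In addition, $\E[K^2\,|\,K\ge t]\le11\lambda^2$.
\end{lemma}

\begin{proof}
Let $K'\sim\mathrm{Bin}(m-1,q)$. We have $\E[(K/m)\mathds 1\{K\ge t\}]=q\Pr[K'\ge t-1]$ and $\Pr[K\ge t]=\Pr[K'\ge t]+q\Pr[K'=t-1]$. Hence
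\begin{equation}
\E\big[(K/m-q)\mathds 1\{K\ge t\}\big]=qd,\qquad\text{where }d=(1-q)\Pr[K'=t-1].
\end{equation}
The equality in \eqref{eq:bin} thus holds with $w=(1-q)^m/d$.

To see that $w\le1$, let $\psi(v)=\log(v/(m-v))$, which is increasing and concave on $(0,m/2]$. Since $2\le t\le m/4$ and $t/2\le\lambda$, Jensen's inequality gives
\begin{equation}
\log\frac1w=\log\bigg[\binom{m-1}{t-1}\Big(\frac q{1-q}\Big)^{t-1}\bigg]=\sum_{i=1}^{t-1}\big(\psi(\lambda)-\psi(i)\big)\ge(t-1)\big(\psi(\lambda)-\psi(t/2)\big)\ge0 .
\end{equation}

Next, $t\ge\lambda$, so for $t\le k\le m$,
\begin{equation}\label{eq:ratio}
\frac{\Pr[K=k+1]}{\Pr[K=k]}=\frac{(m-k)q}{(k+1)(1-q)}\le\frac\lambda{t+1}\le\frac12 .
\end{equation}
It follows that
\begin{equation}
\Pr[K\ge t]\le2\Pr[K=t]=\frac{2\lambda}t\cdot\frac d{1-q}\le\frac32\cdot\frac87\,d,
\end{equation}
which proves the inequality in \eqref{eq:bin}. Finally, \eqref{eq:ratio} gives $\Pr[K\ge t+i\,|\,K\ge t]\le2^{-i}$ for all integers $i\ge0$. Therefore $\E[K^2\,|\,K\ge t]\le t^2+2t+3\le11\lambda^2$.
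\end{proof}

\begin{proposition}\label{pr:conv}
Let $m\ge8$. Fix $P_X$ and an algorithm trained on the first $m$ points, with population score c.d.f.\ $F$. There is a new algorithm, with population c.d.f.\ $F'$ and generalization error $\Delta'$, such that the following hold for every $P$ with deterministic labels and marginal $P_X$.
\begin{enumerate}
\item[(i)] At every threshold $r<\Rmax$, the new set equals the old set at inputs outside $\cI$, and has at most one label at inputs in $\cI$.
\item[(ii)] $\E\Delta'\le6/\sqrt m+3/\sqrt h$.
\item[(iii)] $1-F'(r)\le e\,(1-F(r))+\eta$ for all $r\ge0$, where $\eta\ge0$ and $\E\eta\le4/\sqrt m+5/\sqrt h$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choosing where to err.} Let $q_x=P_X(\{x\})$, and let $K_x$ count the occurrences of $x$ among the first $m$ points. Partition $\cX$ into
\[
\cX_0=\{x:q_x<1/m\},\qquad\cX_1=\{x:1/m\le q_x\le1/8\},\qquad\cX_2=\{x:q_x>1/8\}.
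\]
With $t_x$ and $w_x$ given by Lemma~\ref{le:bin} for $q=q_x$, define
\begin{equation}
b(x)=\begin{cases}\mathds 1\{K_x\ge1\},&x\in\cX_0,\\ w_x\mathds 1\{K_x\ge t_x\},&x\in\cX_1,\\ 0,&x\in\cX_2.\end{cases}
\end{equation}
The function $b$ takes values in $[0,1]$ and vanishes outside $\cI$. Let $B=P_Xb$ and $\hat B=\sum_xb(x)K_x/m$. We first show that
\begin{equation}\label{eq:balance}
\E|\hat B-B-M|\le6/\sqrt m,\qquad\E[B-(e-1)M]_+\le4/\sqrt m .
\end{equation}

Write $B_j$, $\hat B_j$ and $M_j$ for the contributions of $\cX_j$. On $\cX_0$, we have $B_0+M_0=P_X(\cX_0)$, and $\hat B_0$ is the empirical frequency of $\cX_0$. Hence $\E|\hat B_0-B_0-M_0|\le1/(2\sqrt m)$. Also $\E M_0\ge(1-1/m)^mP_X(\cX_0)\ge(1-1/m)P_X(\cX_0)/e$, so that
\begin{equation}
\E[B_0-(e-1)M_0]=P_X(\cX_0)-e\,\E M_0\le1/m .
\end{equation}
On $\cX_1$, Lemma~\ref{le:bin} gives $\E[\hat B_1-B_1-M_1]=0$ and $\E B_1\le\frac{12}7\E M_1\le(e-1)\E M_1$. On $\cX_2$, we have $B_2=\hat B_2=0$ and $\E M_2\le(7/8)^m\le1/\sqrt m$.

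By (F3), the variance of each of $M_0$, $M_1$, $B_1$ and $\hat B_1$ is at most the sum, over the atoms of $P_X$, of the second moments of their contributions. We use Lemma~\ref{le:bin}, the inequality $w_x^2\le w_x$, and
\begin{equation}\label{eq:var}
\sum_xq_x^2(1-q_x)^m\le\max_{q\ge0}\,qe^{-mq}=\frac1{em}.
\end{equation}
The four variances are then at most $1$, $1$, $12/7$ and $132/7$ times $1/(em)$. The standard deviations are at most $0.61$, $0.61$, $0.8$ and $2.64$ times $1/\sqrt m$. Consequently,
\begin{align}
\sqrt m\,\E|\hat B-B-M|&\le0.5+2.64+0.8+0.61+1<6,\\
\sqrt m\,\E[B-(e-1)M]_+&\le1/\sqrt m+0.61e+0.8+0.61(e-1)<4,
\end{align}
which proves \eqref{eq:balance}.

\emph{Construction.} Conditionally on the first $m$ points, let $\nu(r)=\Pr[X\notin\cI,\,s_\theta(X,Y)>r]\le1-F(r)$. Let $\hat\nu(r)$ be the frequency of this event on the reserved points, averaged over $\theta$. For $r<0$ these quantities equal $M$ and $\hat M$. Put $\zeta=\sup_r|\hat\nu(r)-\nu(r)|$. For fixed $\theta$, apply (F2) to the variable that equals $s_\theta(X,Y)$ if $X\notin\cI$ and $-1$ otherwise. Averaging over $\theta$ gives $\E\zeta\le\sqrt{\pi/(2h)}$.

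Let $G$ be the distribution on $[0,\Rmax]$ with tail function $\bar G=\hat\nu/\hat M$, or the point mass at zero if $\hat M=0$. In both cases $\hat M\bar G=\hat\nu$, and hence
\begin{equation}\label{eq:nu}
|M\bar G(r)-\nu(r)|\le2\zeta\qquad\text{for all }r.
\end{equation}
The new algorithm keeps the old scores outside $\cI$. At $x\in\cI$, the observed label receives a score drawn from $G$ with probability $b(x)$, and score $0$ otherwise. All other labels at $x$ receive the score $\Rmax$. The extra randomness consists of two uniform variables, which are included in the model parameter. Property (i) is immediate.

\emph{Generalization error and miscoverage.} Let $\tilde B$ be the average of $b$ over the reserved points, so that $\E|\tilde B-B|\le1/(2\sqrt h)$. For $r\ge0$, the probability that the new score of the true label exceeds $r$ equals
\[
\nu(r)+B\bar G(r),\qquad\hat B\bar G(r),\qquad\hat\nu(r)+\tilde B\bar G(r)
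\]
on the population, the first $m$ points, and the reserved points, respectively. By \eqref{eq:nu},
\begin{equation}
\Delta'\le\frac mn\big(|\hat B-B-M|+2\zeta\big)+\frac hn\big(\zeta+|\tilde B-B|\big).
\end{equation}
Together with \eqref{eq:balance}, this proves (ii). Using \eqref{eq:nu} again,
\begin{equation}
1-F'(r)=\nu(r)+B\bar G(r)\le e\,\nu(r)+2(e-1)\zeta+[B-(e-1)M]_+ .
\end{equation}
Property (iii) follows by taking $\eta$ to be the sum of the last two terms.
\end{proof}

\begin{proposition}\label{pr:knownlower}
Let $\lambda\in(0,1)$, $\mu\in(0,1]$, $N=\lceil n\mu/\lambda\rceil$ and $q=\mu/N$. Fix distinct inputs $x_0,\dots,x_N$. Give $x_0$ probability $1-\mu$ and label $1$. Give each of $x_1,\dots,x_N$ probability $q$, and draw their labels $y_1,\dots,y_N$ independently and uniformly from $\cY$. For this random $P$, every algorithm and every $\ncal$ satisfy
\begin{equation}
\E\Lambda/L\ge(1-\lambda)(\mu-\alpha)-\lambda\,\E\Delta-5/\sqrt n .
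\end{equation}
\end{proposition}

\begin{proof}
Let $J$ be the set of indices $i\ge1$ for which $x_i$ does not occur in $\Dtr$. Define
\[
A(r)=q\sum_{i\ge1,\ i\notin J}g_r(x_i,y_i),\qquad C(r)=q\sum_{i\in J}g_r(x_i,y_i).
\]
Let $\xi_0$ be the absolute difference between the empirical and true probabilities of $x_0$, so that $\E\xi_0\le1/(2\sqrt n)$. Every observed input has empirical probability at least $1/n\ge q/\lambda$. Therefore
\begin{equation}
\Delta\ge\hat F(r)-F(r)\ge(1/\lambda-1)A(r)-C(r)-\xi_0 .
\end{equation}
We also have $F(r)\le1-\mu+A(r)+C(r)$. Eliminating $A(r)$ gives
\begin{equation}\label{eq:C}
C(r)\ge(1-\lambda)\big(F(r)-1+\mu\big)-\lambda(\Delta+\xi_0).
\end{equation}
On the other hand, $C(r)\le S(r)/L+\xi_1$, where
\begin{equation}
\xi_1=q\,\sup_r\Big|\sum_{i\in J}\Big(g_r(x_i,y_i)-\frac1L\sum_yg_r(x_i,y)\Big)\Big| .
\end{equation}

To bound $\E\xi_1$, condition on $\Dtr$. The labels $(y_i)_{i\in J}$ remain independent and uniform. Move the average over $\theta$ outside the supremum and fix $\theta$. Symmetrization with independent uniform signs $\sigma_i$ bounds the conditional mean by
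\[
2q\,\E\sup_r\Big|\sum_{i\in J}\sigma_i\mathds 1\{s_\theta(x_i,y_i)\le r\}\Big| .
\]
After sorting the scores, each sum is a partial sum of at most $N$ independent signs. Doob's inequality gives $\E\xi_1\le4q\sqrt N=4\sqrt{q\mu}\le4/\sqrt n$. To finish, set $r=T$ in \eqref{eq:C}, take expectations, and use \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:known}]
Suppose that $p<\alpha/e$. Apply Proposition~\ref{pr:conv} to the classifier in Assumption~\ref{as:learn}, with the 0-1 score and $\Rmax=1$. By (ii), $\E\Delta'=O(\log n/\sqrt n)$ uniformly over $\cP_n$, and Markov's inequality gives \eqref{eq:gen}. At $r=0$ the new sets have at most one label, by (i), and miscoverage at most $e\cdot\err+\eta$, by (iii). The hypothesis of Lemma~\ref{le:cp} therefore holds with $\tau=(\alpha-ep)/2$, with probability tending to one uniformly over $\cP_n$. Since $\Lambda\le L$, we conclude that $\Lambda^*_{\mathrm{known}}(\alpha,p,0)\le1$.

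Now suppose that $p>\alpha/e$. Fix $\lambda\in(0,1)$, put $\mu=\min\{1,pe^\lambda\}$, and draw $P$ as in Proposition~\ref{pr:knownlower}. All realizations have the same input distribution. The error of the lookup table is at most the total probability of those among $x_1,\dots,x_N$ that lie outside $\cI$. This quantity has mean $\mu(1-q)^m\to\mu e^{-\lambda}\le p$. Its variance is at most $1/(em)$, by (F3) and \eqref{eq:var}. Hence $\E[\err-p]_+\to0$.

Define $\cP_n$ from these realizations as in the proof of Theorem~\ref{th:main}. The same argument, now with Proposition~\ref{pr:knownlower}, gives $\Lambda^*_{\mathrm{known}}(\alpha,p,0)\ge L(1-\lambda)(\mu-\alpha)$. This is positive when $\log(\alpha/p)<\lambda<1$, and that interval is non-empty because $p>\alpha/e$. This proves \eqref{eq:known}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:noisy}}

Note that $a\le\kappa/N\le2a$. For the algorithm in the statement, $1-F(0)$ is the probability of the pairs absent from $\Dtr$. By \eqref{eq:post} and (F1), it has conditional mean at most $\gamma$ and conditional variance at most $1/n$. The number of labels with score $0$ at an input is at most the number of training points with that input. Using (F1) again,
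\begin{equation}
\E S(0)\le n\sum_x\E\big[P_X(\{x\})^2\big]=n\,\frac{\kappa/N+1}{\kappa+1}\le\frac{2a+1}\gamma .
\end{equation}
Chebyshev's inequality and Lemma~\ref{le:cp} with $\tau=(\alpha-\gamma)/2$ give the first claim.

For the second claim, let $d_{\mathrm{TV}}$ be the total variation distance between $P_X$ and the uniform distribution on the $N$ inputs. Each $P_X(\{x\})$ has mean $1/N$ and variance at most $1/(N\kappa)$. Hence $\E d_{\mathrm{TV}}\le\frac12\sqrt{N/\kappa}\le1/(2\sqrt a)$. For every algorithm and every $r$, \eqref{eq:key} gives
\begin{equation}
\frac{S(r)}L\ge Hg_r-d_{\mathrm{TV}}\ge F(r)-\frac{\Delta+\xi}\gamma-d_{\mathrm{TV}} .
\end{equation}
Setting $r=T$, taking expectations and using \eqref{eq:cov} proves \eqref{eq:noisy}. \hfill$\square$

\end{document}
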